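# A Short Proof of Consistency for Direct Sparse Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mai, Zou & Yuan (2012) showed that penalized least squares recovers the features of a sparse Bayes rule, and estimates its direction, in ultra-high dimensions. Their proof and its later refinements rest on an analysis of an inverse sample covariance matrix. We give a proof that needs no such analysis. False selections are excluded by one normal tail bound, and the estimation error is read off from one linear identity. Both steps hold at every penalty level, including zero, so they cover the Lasso and SCAD theorems together. The proof is self-contained, has explicit constants, and gives smaller failure probabilities than the original statements.

Keywords: Discriminant analysis, Feature selection, Irrepresentable condition, Lasso, SCAD.

## 1 Introduction

Suppose we observe $n$ independent copies of $(\mathrm x,G)$, where the label $G$ equals $k\in\{1,2\}$ with probability $\pi_k>0$, and $\mathrm x\mid(G=k)\sim N_p(\mu_k,\Sigma)$ with $\Sigma$ positive definite. The Bayes rule thresholds $\mathrm x^T\gamma$, where

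$$\gamma=\Sigma^{-1}d,\qquad d=\mu_2-\mu_1 .$$

It therefore uses only the features in the discriminative set $A=\{j:\gamma_j\ne0\}$. Mai, Zou & Yuan (2012) proposed to find $A$ by a penalized regression of the coded label on $\mathrm x$. Their main result, Theorem 1, gives finite-sample guarantees for the Lasso penalty. Their Theorem 2 treats SCAD, and their Theorem 3 draws the asymptotic conclusions. We follow the numbering of their manuscript of July 22, 2011.

The usual strategy is to fit the model on $A$ alone and then check the optimality conditions outside $A$ (Meinshausen & Bühlmann 2006, Wainwright 2009). Mai et al. (2012) write the restricted fit in terms of the sample covariance matrix $\hat C$. They must then control the perturbations of $\hat C_{AA}^{-1}$, $\hat C_{A^cA}$ and $\hat C_{A^cA}\hat C_{AA}^{-1}$, and carry these through each theorem. Mai, Yang & Zou (2019) take the same route for several classes. Kolar & Liu (2015) and Gaynanova & Kolar (2015) obtain sharper sample size conditions by longer arguments, based on the sampling distribution of the inverse within-class covariance matrix.

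In this work we never solve for the restricted fit. We use only two facts about its residual: it is nearly orthogonal to the features in $A$, and it is no longer than the response. Given the features in $A$, the remaining features are Gaussian and independent of the label. Their inner products with the residual are therefore conditionally normal, and the two facts bound the conditional mean and variance.

The devices we use have been used before. Conditioning combined with the bound on the length of the residual comes from the work of Meinshausen & Bühlmann (2006, proof of Theorem 1) on Gaussian graphical models. Gaynanova & Kolar (2015) also regress the irrelevant features on the relevant ones, but they then substitute the explicit solution and bound five terms separately. Applying the population inverse to the optimality conditions is an idea found in van de Geer (2014, Section 2.5). Concentration of the score at the true coefficient is used by Li & Jia (2017) and Gaynanova (2020) to prove $\ell_2$ consistency. Our contribution is to show that these devices together reduce the whole theory to two short estimates.

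Section 2 describes the structure of the model, and Section 3 defines the estimators. Section 4 states the two estimates and the theorems, and Section 5 compares the proofs. All proofs are in the Appendix.

## 2 The discriminative set and its complement

Let $s=|A|$, with $1\le s<p$. Put $g=I(G=2)$ and $q=\pi_1\pi_2$. Then

$$\mathrm x=\mu_1+gd+w,\qquad C=\operatorname{Cov}(\mathrm x)=\Sigma+q\,dd^T, \tag{1}$$

where $w\sim N(0,\Sigma)$ is independent of $g$. The target of estimation is $\beta^*=C_{AA}^{-1}d_A$. Although the label follows no linear model, the features outside $A$ do.

**Proposition 1.**

1. *Let $B=C_{A^cA}C_{AA}^{-1}$. Then $\mathrm x_{A^c}=m+B\mathrm x_A+z$, where $m$ is constant, $z$ is centered normal and independent of $(\mathrm x_A,g)$, and $\operatorname{Var}(z_j)\le\Sigma_{jj}$.*
2. *The vector $\beta^*$ is a positive multiple of $\gamma_A$, and $\operatorname{Var}(\mathrm x_A^T\beta^*)\le1/q$.*

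## 3 Methodology

### 3.1 The penalized least squares estimators

Let $n_1,n_2$ be the class sizes and let $\hat q=n_1n_2/n^2$. The response is coded as $y_i=-n/n_1$ in class 1 and $y_i=n/n_2$ in class 2, so that

$$\sum_iy_i=0,\qquad \sum_ig_iy_i=n,\qquad \|y\|_2^2=n/\hat q. \tag{2}$$

If a class is empty we put $y=0$; our bounds count this event as a failure. Let $\tilde X$ be the column-centered predictor matrix and let $\hat C=\tilde X^T\tilde X/n$. Once the intercept is eliminated, the criterion is

$$\frac1n\|y-\tilde X\beta\|_2^2+\sum_{j=1}^pP_\lambda(|\beta_j|). \tag{3}$$

The estimator $\hat\beta(\text{lasso})$ minimizes (3) with $P_\lambda(t)=\lambda t$ (Tibshirani 1996). For the SCAD penalty with parameter $a>2$ (Fan & Li 2001), we need only that $P_\lambda(t)=\lambda t$ on $[0,\lambda]$ and that $P_\lambda$ is constant on $[a\lambda,\infty)$.

### 3.2 The restricted fit

For $\lambda\ge0$, define the restricted fit, its residual and its score by

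$$\hat\beta_A^\lambda=\arg\min_{b\in\mathbb R^s}\Big\{\frac1n\|y-\tilde X_Ab\|_2^2+\lambda\|b\|_1\Big\},\qquad r^\lambda=y-\tilde X_A\hat\beta_A^\lambda,\qquad S^\lambda=\frac1n\tilde X^Tr^\lambda .$$

Here and for the Lasso, ties are broken by least Euclidean norm. The oracle estimator is the least squares fit on $A$, that is, $\hat\beta(\text{oracle})=(\hat\beta_A^0,0)$. Write $|b|_{\min}=\min_j|b_j|$. The next proposition collects the standard optimality conditions.

**Proposition 2.**

1. *We have $\|S_A^\lambda\|_\infty\le\lambda/2$ and $\|r^\lambda\|_2\le\|y\|_2$.*
2. *If $\|S^\lambda_{A^c}\|_\infty<\lambda/2$, then every Lasso minimizer vanishes outside $A$, and $\hat\beta(\mathrm{lasso})=(\hat\beta_A^\lambda,0)$.*
3. *If $\|S^0_{A^c}\|_\infty<\lambda/2$, $|\hat\beta_A^0|_{\min}>a\lambda$ and $\hat C_{AA}$ is nonsingular, then $\hat\beta(\mathrm{oracle})$ is a strict local minimizer of the SCAD criterion.*

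## 4 Statistical Theory

### 4.1 Notation and definitions

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum. As in Mai et al. (2012), let

$$\kappa=\|C_{A^cA}C_{AA}^{-1}\|_\infty,\qquad\varphi=\|C_{AA}^{-1}\|_\infty,\qquad\Delta=\|d_A\|_\infty,\qquad\zeta=\frac{|\beta^*|_{\min}}{\Delta\varphi},$$

and assume that the variances are bounded, say $C_{jj}\le\sigma^2$ for all $j$. Their theorems involve unspecified positive constants $\epsilon_0,c_1,c_2$. We take

$$\epsilon_0=\frac{\sigma}{\sqrt q},\qquad c_0=\frac{q^2}{320},\qquad c_1=c_2=c=\frac{c_0}{64}\min(\sigma^{-4},\epsilon_0^{-2}).$$

These depend only on $\sigma$ and the class probabilities. By (1), $\Delta\le\epsilon_0$.

### 4.2 Main results

All three theorems follow by choosing $u$ in the next proposition.

**Proposition 3.** *Let $\lambda\ge0$ and $0<u\le\epsilon_0$.*

1. *With probability at least $1-2p\exp(-cnu^2)$,*
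$$\|S_{A^c}^\lambda\|_\infty\le\kappa\lambda/2+u. \tag{4}$$
2. *With probability at least $1-2s^2\exp\{-cn/(s\varphi)^2\}-2s\exp(-cnu^2)$, the matrix $\hat C_{AA}$ is nonsingular and*
$$\|\hat\beta_A^\lambda-\beta^*\|_\infty\le\varphi(\lambda+u). \tag{5}$$

We state the theorems with their original probability bounds, so that they can be compared directly with the source.

**Theorem 1 (Lasso).** *Let $0<\lambda<\min\{|\beta^*|_{\min}/(2\varphi),\Delta\}$, and put*

$$\delta_1=2ps\exp\Big(-\frac{c_1n\epsilon^2}{s^2}\Big)+2p\exp\Big\{-c_2n\Big(\frac\lambda4\,\frac{1-\kappa-2\epsilon\varphi}{1+\kappa}\Big)^2\Big\},$$

$$\delta_2=2s^2\exp\Big(-\frac{c_1n\epsilon^2}{s^2}\Big)+2s\exp(-c_2n\epsilon^2).$$

1. *If $\kappa<1$ and $0<\epsilon<\min\big\{\epsilon_0,\frac{\lambda(1-\kappa)/(4\varphi)}{\lambda/2+(1+\kappa)\Delta}\big\}$, then $\hat\beta(\mathrm{lasso})=(\hat\beta_A^\lambda,0)$ with probability at least $1-\delta_1$.*
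2. *If $0<\epsilon<\min\big\{\epsilon_0,\frac1\varphi\frac{\zeta}{3+\zeta},\frac\Delta2\frac{\zeta}{3+\zeta}\big\}$, then $\hat\beta_A^\lambda$ has no zero entry with probability at least $1-\delta_2$.*
3. *If $0<\epsilon<\min\big\{\epsilon_0,\frac{\lambda}{2\varphi\Delta},\lambda\big\}$, then $\|\hat\beta_A^\lambda-\beta^*\|_\infty\le4\varphi\lambda$ with probability at least $1-\delta_2$.*

The proof shows that the first term of $\delta_1$ can be deleted and that $4\varphi\lambda$ can be halved.

**Theorem 2 (SCAD).** *For $\epsilon>0$, put $\rho=\epsilon/(\epsilon+2\Delta\varphi)$ and*

$$\delta_0=2s^2\exp\Big(-\frac{c_1n\rho^2}{4s^2\varphi^2}\Big)+2s\exp\Big(-\frac{c_2n\rho^2\Delta^2}{4}\Big).$$

1. *We have $\Pr(\|\hat\beta(\mathrm{oracle})_A-\beta^*\|_\infty\ge\epsilon)\le\delta_0$.*
2. *Suppose $\epsilon<\min(\epsilon_0,|\beta^*|_{\min}-a\lambda,\lambda/6)$. Then, with probability at least $1-\delta_3$, the oracle estimator has support $A$ and is a strict local minimizer of the SCAD criterion, where*
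$$\delta_3=\delta_0+2p\exp(-c_2n\epsilon^2)+2ps\exp\Big\{-\frac{c_1n}{s^2\varphi^2}\Big(\frac{\epsilon}{\epsilon+\kappa+1}\Big)^2\Big\}.$$

The original statement places further restrictions on $\epsilon$. We need neither those nor the last term of $\delta_3$.

For the asymptotics, let $n,p\to\infty$, treating $\sigma,q,\kappa,\varphi$ as constants. We assume

(A1) $s^2\log(2s)/n\to0$;

(A2) $\sqrt{\log p/n}\ll\lambda_n\ll|\beta^*|_{\min}$.

These are implied by the original assumptions, which are $s^2\log(ps)/n\to0$ and $\sqrt{s^2\log(ps)/n}\ll\lambda_n\ll|\beta^*|_{\min}$.

**Theorem 3 (Asymptotics).** *Assume (A1) and (A2), and take $\lambda=\lambda_n$. With probability tending to one, the oracle estimator has support $A$ and is a strict local minimizer of the SCAD criterion. Moreover,*

$$\|\hat\beta(\mathrm{oracle})_A-\beta^*\|_\infty=O_P\big(\sqrt{\log(2s)/n}\big).$$

*This error is $o_P(\lambda_n)$, and it is $o_P(\sqrt{s^2\log s/n})$ if $s\to\infty$. If $\kappa<1$, then with probability tending to one $\hat\beta(\mathrm{lasso})$ has support $A$ and $\|\hat\beta(\mathrm{lasso})_A-\beta^*\|_\infty\le2\varphi\lambda_n$.*

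Two provisos above are absent from the statements in the manuscript. The following remarks explain why they are there.

**Remark 1.** The third restriction on $\epsilon$ in Theorem 1(2) is imposed in the original proof but omitted from the statement. It is needed if the constants are to be free of $\Delta$. Take $\Sigma=I$, $d=(n^{-1/2},0,\dots,0)^T$ and $\lambda=\Delta/4$. Then $\hat\beta_A^\lambda=0$ whenever the two sample means of $x_1$ differ by at most $n^{-1/2}/8$. This event has a positive limiting probability, whereas a small fixed $\epsilon$ would give $\delta_2\to0$. If $c_2$ may depend on $\varphi\Delta$, the restriction can be dropped, and we prove that version too.

**Remark 2.** The rate $o_P(\sqrt{s^2\log s/n})$ fails for a fixed model on $A$. For $s=1$ the rate is zero. For $s\ge2$, let $\hat\Sigma$ be the within-class sample covariance and $\hat d$ the difference of sample means. The normal equations make $\hat d_A$ parallel to $\hat\Sigma_{AA}\hat\beta_A^0$. An error of $o_P(n^{-1/2})$ would thus put $\hat d_A$ within $o_P(n^{-1/2})$ of the line spanned by $\hat\Sigma_{AA}\beta^*$. This is impossible because, given the labels, $\hat d_A$ is independent of $\hat\Sigma$ and normal with covariance $\Sigma_{AA}/(n\hat q)$.

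## 5 Discussion

Three parts of the original proof have disappeared. There is no perturbation bound for $\hat C_{AA}^{-1}$ or $\hat C_{A^cA}\hat C_{AA}^{-1}$. There is no concentration bound for the $(p-s)\times s$ block $\hat C_{A^cA}$. There is also no separate probabilistic analysis for SCAD, which is the case $\lambda=0$ of Proposition 3. In their place stand the identities (9) and (10) below. As a by-product, the probability bound for (4) involves neither $s$ nor $\varphi$.

The factor $s^2$ in (A1) comes from bounding $\hat C_{AA}-C_{AA}$ entry by entry. Kolar & Liu (2015) reach sample sizes of order $s\log p$ under a signed irrepresentable condition. We do not claim to reprove their sharper theorem.

## Appendix: proofs

*Proof of Proposition 1.* Part (1). Let $B_0=\Sigma_{A^cA}\Sigma_{AA}^{-1}$. From $d=\Sigma\gamma$ and $\gamma_{A^c}=0$ we get $d_{A^c}=B_0d_A$. So the label cancels in (1), and $\mathrm x_{A^c}-B_0\mathrm x_A$ equals a constant plus $z=w_{A^c}-B_0w_A$. This $z$ is the residual of the Gaussian regression of $w_{A^c}$ on $w_A$. Hence it is independent of $(w_A,g)$, and $\operatorname{Var}(z_j)\le\Sigma_{jj}$. Taking covariances with $\mathrm x_A$ gives $C_{A^cA}=B_0C_{AA}$, so $B_0=B$.

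Part (2). By (1), $C_{AA}\gamma_A=(1+q\,d^T\gamma)d_A$, and $d^T\gamma>0$. Thus $\beta^*=\gamma_A/(1+q\,d^T\gamma)$, and $\operatorname{Var}(\mathrm x_A^T\beta^*)=d_A^T\beta^*=d^T\gamma/(1+q\,d^T\gamma)\le1/q$. □

*Proof of Proposition 2.* Optimality says that $2S_A^\lambda$ is a subgradient of $\lambda\|\cdot\|_1$ at $\hat\beta_A^\lambda$, so $\|S_A^\lambda\|_\infty\le\lambda/2$. Comparison with $b=0$ gives $\|r^\lambda\|_2\le\|y\|_2$.

Put $S=S^\lambda$ in part (2) and $S=S^0$ in part (3). Adding $v$ to the proposed minimizer changes the loss in (3) by $v^T\hat Cv-2S^Tv$. Hence the whole criterion changes by at least

$$v^T\hat Cv+\sum_{j\notin A}(\lambda-2|S_j|)|v_j|. \tag{6}$$

For the Lasso this holds for all $v$, by the subgradient inequality on $A$. For SCAD it holds for small $v$, because $S_A^0=0$ and the penalty is locally constant on $A$. The quantity (6) is positive if $v_{A^c}\neq0$, which proves part (2). If $\hat C_{AA}$ is nonsingular, it is positive for all $v\ne0$, which proves part (3). □

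Besides the normal tail bound, we need only the usual Chernoff bound for a single sample covariance. We write $\widehat{\operatorname{Cov}}$ for sample covariance with divisor $n$.

**Lemma 1.** *If $U,V$ are linear combinations of $g,x_1,\dots,x_p$ and $0<t\le1$, then*

$$\Pr\big\{|\widehat{\operatorname{Cov}}(U,V)-\operatorname{Cov}(U,V)|>t\operatorname{sd}(U)\operatorname{sd}(V)\big\}\le6\exp(-c_0nt^2).$$

*Proof of Lemma 1.* We may assume that $U,V$ have mean zero and variance one. By (1), $U=\alpha(g-\pi_2)+N$, where $N$ is centered normal and $\alpha^2q+\operatorname{Var}(N)=1$. Since $q\le1/4$, we have $qU^2/2\le1+N^2/4$, and so $E\exp(qU^2/2)\le\sqrt2\,e$. The same holds for $V$.

Let $\xi$ be $q/2$ times any one of $U$, $V$ and $UV-E(UV)$. Then $E\xi=0$ and $|\xi|\le q(U^2+V^2)/4+1/8$, so Cauchy–Schwarz gives $Ee^{|\xi|}\le\sqrt2\,e^{9/8}<5$. For $|\theta|\le1$, the exponential series gives $Ee^{\theta\xi}\le1+\theta^2Ee^{|\xi|}\le e^{5\theta^2}$. Markov's inequality with $\theta=\pm qt/40$ now shows that the sample mean obeys $\Pr(|\bar\xi|>qt/4)\le2\exp(-c_0nt^2)$.

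Outside these three events, $|\bar U|$, $|\bar V|$ and $|\overline{UV}-E(UV)|$ are at most $t/2$. The covariance error is then at most $t/2+t^2/4\le t$. □

*Proof of Proposition 3.* We drop the superscript $\lambda$ and put $\eta=\exp(-4cnu^2)$. Let $\mathcal E=\{\hat q\ge q/2\}$. Lemma 1 with $U=V=g$ and $t=1/2$ gives

$$\Pr(\mathcal E^c)\le6\eta. \tag{7}$$

Suppose that $\|v\|_2\le\|y\|_2$, and that $\xi\sim N(0,\tau^2I_n)$, with $\tau\le\sigma$, is independent of $(v,g_1,\dots,g_n)$. Given $v$ and the labels, $\xi^Tv/n$ is centered normal. On $\mathcal E$, its variance is at most $\sigma^2/(n\hat q)\le2\epsilon_0^2/n$, by (2). Therefore

$$\Pr\big(|\xi^Tv|/n>u/4,\ \mathcal E\big)\le2\exp\{-nu^2/(64\epsilon_0^2)\}\le2\eta. \tag{8}$$

Let $Z$ and $W$ be the matrices whose rows are the $n$ copies of $z$ and $w$.

Part (1). The entries of $r$ sum to zero, so Proposition 1 gives

$$S_{A^c}=BS_A+Z^Tr/n. \tag{9}$$

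By Proposition 2, $\|BS_A\|_\infty\le\kappa\lambda/2$ and $\|r\|_2\le\|y\|_2$. The residual $r$ is a function of the labels and the features in $A$, and $Z$ is independent of these. So (8) applies to each column of $Z$ with $v=r$. Together with (7), this shows that (4) fails with probability $P\le(6+2p)\eta$. Finally, $P\le P^{1/4}\le2p\exp(-cnu^2)$.

Part (2). Put $h=\hat\beta_A-\beta^*$ and $D=\hat C_{AA}-C_{AA}$. On $\mathcal E$, (1) and (2) give $\tilde X_A^Ty/n=C_{AA}\beta^*+W_A^Ty/n$. The definition of $S_A$ thus reads

$$C_{AA}h=W_A^Ty/n-D\beta^*-Dh-S_A. \tag{10}$$

Suppose that

$$\|W_A^Ty/n\|_\infty\le u/4,\qquad\|D\beta^*\|_\infty\le u/4,\qquad\|D\|_\infty\le1/(2\varphi). \tag{11}$$

Then (10) gives $\|h\|_\infty\le\varphi(u+\lambda)/2+\|h\|_\infty/2$, which is (5). Also $\|C_{AA}^{-1}D\|_\infty\le1/2$, so $\hat C_{AA}$ is nonsingular. It remains to bound the chance that each inequality in (11) fails.

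- The first fails on $\mathcal E$ with probability at most $2s\eta$, by (8) with $v=y$.
- The second fails with probability at most $6s\eta$, by Lemma 1 with $U=x_j$, $V=\mathrm x_A^T\beta^*$ and $t=u/(4\epsilon_0)$. Here $\operatorname{sd}(U)\operatorname{sd}(V)\le\epsilon_0$ by Proposition 1.
- The third fails with probability at most $6s^2\exp\{-4cn/(s\varphi)^2\}$, by Lemma 1 applied to each entry of $D$ with $t=1/(2s\varphi\sigma^2)$. Here $t\le1$ because $\varphi\ge(C_{AA}^{-1})_{jj}\ge1/C_{jj}\ge\sigma^{-2}$.

Including (7), the total failure probability is $P\le6s^2\exp\{-4cn/(s\varphi)^2\}+14s\eta$. The stated bound follows from $P\le P^{1/4}$ and the subadditivity of the fourth root. □

*Proof of Theorem 1.* Part (1). Take $u=(1-\kappa)\lambda/4\le\epsilon_0$ in (4). Then $\|S^\lambda_{A^c}\|_\infty<\lambda/2$, and Proposition 2(2) applies. The restriction on $\epsilon$ gives $0<1-\kappa-2\epsilon\varphi<1-\kappa$, so $2p\exp(-cnu^2)$ is at most the second term of $\delta_1$.

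Parts (2) and (3). Take $u=\epsilon$ in (5). In both parts $\epsilon<1/\varphi$, so the failure probability is at most $\delta_2$. In part (2), $\varphi(\lambda+\epsilon)<(\frac12+\frac16)|\beta^*|_{\min}$, so no entry vanishes. In part (3), $\varphi(\lambda+\epsilon)<2\varphi\lambda$.

For the version of part (2) without the third restriction, take $u=\epsilon\varphi\Delta<\Delta$. Then $\varphi(\lambda+u)<(\frac12+\frac13)|\beta^*|_{\min}$, and the claim holds with $c_2=c\min(1,\varphi^2\Delta^2)$. □

*Proof of Theorem 2.* We apply Proposition 3 at penalty level zero. Take $u=\rho\Delta$ in (5). Since $\rho<1$ and $\varphi u<\epsilon$, with probability at least $1-\delta_0$ the matrix $\hat C_{AA}$ is nonsingular and $\|\hat\beta_A^0-\beta^*\|_\infty<\epsilon$. This proves part (1).

In part (2), the same event gives $|\hat\beta_A^0|_{\min}>a\lambda$. Taking $u=\epsilon$ in (4) gives $\|S_{A^c}^0\|_\infty<\lambda/2$, except with probability at most $2p\exp(-cn\epsilon^2)$. Now apply Proposition 2(3). □

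*Proof of Theorem 3.* Since $|\beta^*|_{\min}\le\varphi\epsilon_0$, (A2) gives $\lambda_n\to0$. If $u$ is a fixed positive multiple of $\lambda_n$, both failure probabilities in Proposition 3 tend to zero by (A1) and (A2). For SCAD, use penalty level zero and $u=\lambda_n/4$. For the Lasso, use penalty level $\lambda_n$ and $u=(1-\kappa)\lambda_n/4$. In each case the score outside $A$ is below $\lambda_n/2$, and the error on $A$ is at most $2\varphi\lambda_n=o(|\beta^*|_{\min})$. Proposition 2 gives the claims about the two penalized estimators.

For the oracle rate, take penalty level zero and $u=M\sqrt{\log(2s)/n}$ in (5), with $M$ fixed and $cM^2>1$. The failure probability is at most $o(1)+2^{1-cM^2}$, and $M$ can be arbitrarily large. The two $o_P$ statements follow at once. □
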